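# I.I.D. Paging with $m$ Large Caches Has Competitive Ratio $\sqrt m$ up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content delivery networks rely on banks of small servers, each limited in what it can store and in how many users it can serve at once. In the Multiple Cache Paging (MCP) problem of Vaze and Moharir, $m$ requests arrive in every time-slot and must be matched to $m$ caches of size $k$. We study MCP when the requests are i.i.d. with an arbitrary popularity distribution.

We show that the best competitive ratio, in the worst case over distributions, is $O(\sqrt m\log(mk))$, and that it is $\Omega(\sqrt{m/\log m})$ when $k\ge m$. Here the online policy knows the distribution. Thus the matching constraint creates a polynomial gap between online and offline paging even for i.i.d. input.

For every distribution we also give formulas for the optimal online and offline fault rates. They hold up to an additive error that vanishes uniformly as $m$ and $k$ both grow. To this accuracy, the online rate is attained without knowing the distribution.

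## I. Introduction

A content delivery network keeps its catalog on a back-end server and serves as many requests as it can from caches near the users. A cache has limited service capacity as well as limited storage. A content that is present in the bank may therefore have to be fetched again, because every cache holding it is busy. Extra copies reduce such collisions but leave room for fewer contents.

Vaze and Moharir [1] introduced the MCP problem to model this tradeoff. They gave an adversarial sequence that defeats natural policies, and then turned to stochastic arrivals, where one may hope to stay close to the offline optimum. Their guarantees concern Zipf popularity and policies with a fixed matching. Two questions remain. How close to the offline optimum can an online policy come on i.i.d. requests? What is the best fault rate for a given popularity distribution?

### A. Contributions

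1. **Competitive ratio.** For every distribution, some online policy that knows it is $8\sqrt m\ln(6m^2k)$-competitive. For $k\ge m$, there is a distribution with only two popularity values on which every online policy has ratio $\Omega(\sqrt{m/\log m})$ (Theorem 1). For one cache the corresponding ratio is $\Theta(\log k)$.

2. **Known and unknown popularity.** The optimal online fault rate is the value of an explicit convex program, up to an additive $O(m^{-1/2}+k^{-1/3}\log^2k)$ (Theorem 2). Not knowing the distribution adds $O(\sqrt{k/T})$ to the rate over $T\ge k$ slots, whatever the catalog size (Theorem 3).

3. **Offline optimum.** Up to an additive $o(1)$ as $m,k\to\infty$, the offline policy does as well as a single cache of size $mk$ with no service limit (Theorem 4). This determines the limiting competitive ratio whenever the offline rate stays bounded away from zero (Corollary 1).

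### B. Related Work

*1) Paging problem.* For one cache, the optimal deterministic ratio is $k$, and doubling the online cache makes it constant [2]. The randomized ratio is $\Theta(\log k)$, and the lower bound uses i.i.d. requests [3]. The optimal online policy for i.i.d. requests ejects the least popular content [4]. Distribution-dependent bounds on its competitive ratio appear in [5]. Our offline policy starts from the VMIN rule [6], which keeps a content when its next request is near.

*2) Content replication policies.* Tan and Massoulié [7] optimize placement in a loss network. Leconte, Lelarge and Massoulié [8] analyze maximum matching under random placements. Moharir and Karamchandani [9] obtain order-optimal placements for Zipf exponents above one. Li et al. [10] prove optimality of random regular graphs for related sparse design problems. These works do not compare with a policy that knows the future requests.

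The stochastic analysis in [1] bounds the optimal fault rate from below by the total popularity outside the top $mk$ contents. That argument needs the cache state to be independent of the current batch. It applies to online policies, but Corollary 1 shows that the offline optimum can be smaller.

*3) Techniques.* The limiting matching size of a uniformly random placement is known [11]. So is the benefit of concentrating the number of copies on two consecutive integers [12]. We need estimates with error $O(\sqrt m)$, one of which must hold for all placements, and we prove them in Lemmas 2 and 3.

Those proofs use interpolation as in [13], a comparison argument of Hamilton–Jacobi type (see [14]), Luby's soliton distribution [15], and the exploration process of Darling and Norris [16]. The majority vote in our lower bound resembles that of Kim and Roche [17]. Counting offline schedules is an idea familiar from advice complexity [18].

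## II. System Model

There is a set $V$ of $m$ caches. Each holds at most $k$ contents and starts empty. Write $M=mk$. In each time-slot, a batch of $m$ requests arrives and is assigned bijectively to the caches. A cache that lacks its assigned content fetches it, ejecting another content if it is full. This is a *fault*.

**Assumption 1 (I.I.D. arrivals).** All requests are independent and follow one distribution $p=(p_1,\dots,p_n)$ on a finite catalog.

Let $\mathsf F_{\rm on}(T)$ be the least expected number of faults in $T$ slots among randomized online policies that know $p$. Let $\mathsf F_{\rm off}(T)$ be the expected number of faults of the offline optimum, which knows the whole sequence. The *fault rates* are
$$\varphi_{\rm on}=\lim_{T\to\infty}\frac{\mathsf F_{\rm on}(T)}{mT},\qquad \varphi_{\rm off}=\lim_{T\to\infty}\frac{\mathsf F_{\rm off}(T)}{mT}.$$
Both numerators are subadditive by Lemma 1(a) below, so the limits exist. The *i.i.d. competitive ratio* is
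$$\rho(m,k)=\sup\ \varphi_{\rm on}/\varphi_{\rm off},$$
where the supremum is over all $n$ and $p$ with $\varphi_{\rm off}>0$. The letters $c,C$ denote positive absolute constants, and $0^0=1$.

## III. Preliminaries

An *edge* is a subset of $V$. For a finite multiset $\mathcal H$ of edges, a *matching* assigns some of the edges to distinct caches that they contain. The *deficiency* $\operatorname{def}(\mathcal H)$ is the number of edges left out by a maximum matching. By Hall's theorem,
$$\operatorname{def}(\mathcal H)=\max_{S\subseteq V}\big(\#\{e\in\mathcal H:e\subseteq S\}-|S|\big).$$
The maximized function is supermodular, so it has a unique largest maximizer $D(\mathcal H)$. Adding an edge $e$ raises the maximum exactly when some maximizer contains $e$. In either case $D(\mathcal H)$ remains a maximizer. Hence
$$\operatorname{def}(\mathcal H+e)-\operatorname{def}(\mathcal H)=\mathbf 1[e\subseteq D(\mathcal H)],\qquad D(\mathcal H)\subseteq D(\mathcal H+e).\tag{1}$$
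Replacing one edge, or removing one cache, changes the deficiency by at most one.

A *placement* $\mathsf C$ specifies the contents of every cache. Each request then defines an edge, namely the set of caches holding its content. Write $\operatorname{def}(\mathsf C,\mathbf r)$ for the deficiency of a batch $\mathbf r$, and let
$$\Phi=\min_{\mathsf C}\mathbb E\operatorname{def}(\mathsf C,\mathbf r).$$

**Lemma 1.**

(a) Consider a schedule that may load contents at any time at unit cost and discard them for free. Some MCP policy makes no more faults than the schedule's cost, and is online if the schedule is. This policy can be taken *lazy*: it changes nothing when the batch has deficiency zero.

(b) $\Phi\le m\varphi_{\rm on}\le2\Phi$.

(c) Once a placement $\mathsf C$ with at most $k-1$ contents per cache is loaded, each batch $\mathbf r$ can be served at cost $\operatorname{def}(\mathsf C,\mathbf r)$ while keeping $\mathsf C$.

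*Proof.* (a) If the batch can be served without faults, do so. Otherwise copy the schedule's assignment. On a fault at a full cache, eject a content that the schedule does not hold there. Count the (cache, content) pairs held by the schedule but not by the policy. This count starts at zero, rises by at most one per load, and drops by one per fault.

(b) The requests served without a fault form a matching in the placement held at the start of the slot. For an online policy, that placement is independent of the batch. This gives the lower bound. For the upper bound, load a placement attaining $\Phi$. In each slot, serve a maximum matching, fetch the other requests into the remaining caches, and then restore the placement.

(c) Serve the unmatched requests through the spare places of the remaining caches. ∎

We use three standard facts about independent variables [19].

- *Harris's inequality:* increasing events are positively correlated.
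- *The Efron–Stein inequality:* $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z^{(j)})_+^2$, where $Z^{(j)}$ is obtained by resampling the $j$th variable.
- *Bounded differences:* if changing any one of $N$ variables changes $Z$ by at most one, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2N/8}$ for real $\lambda$, and $\mathbb P(Z\ge\mathbb EZ+t)\le e^{-2t^2/N}$ for $t\geq0$.

We also use the following theorem.

**Theorem A (Pippenger–Spencer [20], in the form given by Kahn [21]).** For every $r$ and $\varepsilon>0$ there are $\eta>0$ and $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$. Suppose a hypergraph has edges of size at most $r$, every vertex lies in at most $\Delta$ edges, and every two vertices lie together in at most $\eta\Delta$ edges. Then its edges can be colored with at most $(1+\varepsilon)\Delta$ colors so that intersecting edges get different colors.

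Repeated edges are allowed, since each edge can be given an extra private vertex.

## IV. The Competitive Ratio under I.I.D. Arrivals

**Theorem 1.** Let $m,k\ge2$ and $s=\min(m,k)$. Under Assumption 1,
$$c\sqrt{\frac{s}{\ln s}}\ \le\ \rho(m,k)\ \le\ 8\sqrt m\,\ln(6m^2k).$$
The lower bound holds for a distribution in which all contents but one are equally popular.

*Discussion.* For $k\ge m$, the ratio is $\sqrt m$ up to logarithmic factors in $m$ and $k$.

For the lower bound, we set the load a distance $\delta$ above the point at which the best placement stops being able to match the batch. Every online policy then has fault rate $\Omega(\delta)$. The offline policy looks ahead until each content has been requested about $\delta^{-2}$ times. Over such a window, the request counts of equally popular contents differ by a relative amount of order $\delta$. Giving the spare copies to the busier contents brings the system below its threshold. Reloading the caches once per window costs only $O(\delta^2)$ per request.

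The ratio is therefore of order $1/\delta$, as long as $\delta m$ exceeds the fluctuations of the deficiency, which are $O(\sqrt m)$. The upper bound shows that this scale limits the value of foresight for every distribution.

## V. Optimal Fault Rates

### A. Known Popularity

For $x\in[0,1]$, let
$$\psi(x)=x+(1-x)\ln(1-x)=\sum_{j\ge2}\frac{x^j}{j(j-1)}.$$
For real $d\ge0$, let $x^{[d]}$ be the linear interpolation of $j\mapsto x^j$ between consecutive integers. As a function of $d$, it is convex, nonincreasing and 1-Lipschitz.

An *allocation* is a vector $d\in[0,\infty)^n$ with $\sum_id_i\le M$. It represents the number of copies of each content. Define
$$J(p,d)=\max_{0\le x\le1}\Big(\sum_ip_i\,x^{[d_i]}-\psi(x)\Big),\qquad f(p)=\min_dJ(p,d).$$
The minimization is a convex program. Figure 1 turns its solution into a policy.

---

**Input:** a distribution $q$. Put $\delta=k^{-1/3}$ and $b=\lceil k^{1/3}\rceil$.

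1. Find an allocation $d$ attaining $f(q)$, with $d_i=0$ whenever $q_i=0$.
2. Give content $i$ a set of $a_i=\max\{1,\lceil mq_i/\delta\rceil\}$ *aliases*.
3. Treat the aliases independently. Skip an alias of $i$ with probability $\min(1,4\delta)$. Otherwise round $\min(d_i,b)$ at random to an adjacent integer $j$, preserving the mean. Draw $j$ caches uniformly with replacement and store $i$ on them.
4. Empty every cache that received $k$ or more aliases.
5. Load this placement and serve each batch as in Lemma 1(c).

---

*Fig. 1. RANDOM REPLICATION (RR).*

**Theorem 2.** Under Assumption 1, for all $m,k\ge2$ and all $p$,
$$f(p)-\frac1{2\sqrt m}\ \le\ \varphi_{\rm on}\ \le\ f(p)+C\Big(\frac1{\sqrt m}+\frac{\ln^2k}{k^{1/3}}\Big).$$
RR with $q=p$ attains the upper bound.

### B. Unknown Popularity

Serve the first $k$ slots arbitrarily. After slots $k,2k,4k,\dots$, restart RR with $q$ equal to the empirical distribution of all requests so far.

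**Theorem 3.** Under Assumption 1, for all $m,k\ge2$, all $p$ and all $T\ge k$, the expected number of faults of this policy in $T$ slots is at most
$$mT\Big[f(p)+C\Big(\frac1{\sqrt m}+\frac{\ln^2k}{k^{1/3}}+\sqrt{\frac kT}\Big)\Big].$$

### C. The Offline Optimum

Let $W(\tau)=\sum_i\big(1-(1-p_i)^\tau\big)$ be the expected number of distinct contents in $\tau$ requests. Define
$$g(p)=\sup_{\tau=1,2,\dots}\frac{(W(\tau)-M)_+}{\tau}.$$
This is a lower bound on the fault rate even for a single cache of size $M$ that serves the requests one at a time.

**Theorem 4.** For every $\varepsilon>0$ there is $m_0$ such that, under Assumption 1, $|\varphi_{\rm off}-g(p)|\le\varepsilon$ for all $m,k\ge m_0$ and all $p$.

**Corollary 1.** Let $m,k\to\infty$ under Assumption 1.

(i) If $g(p)$ stays bounded away from zero, then $\varphi_{\rm on}/\varphi_{\rm off}=f(p)/g(p)+o(1)$.

(ii) If $p$ is uniform and $mk/n\to\alpha\in(0,1)$, then
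$$\varphi_{\rm on}\to e^{-\alpha},\qquad\varphi_{\rm off}\to\max_{y>0}\frac{1-e^{-y}-\alpha}{y}.$$

(iii) If $p$ is uniform on $n=mk$ contents, then $\varphi_{\rm off}\to0$. For any fixed integer $A\ge1$, every online policy with caches of size $Ak$ has fault rate at least $e^{-A}-o(1)$.

For $\alpha=1/2$, the two rates in (ii) are about $0.607$ and $0.187$, while the rate of an online policy with a fixed matching tends to $1$. Part (iii) shows that a constant factor of extra memory does not give a constant ratio, in contrast with the single cache case.

## VI. Proofs

### A. Two Matching Estimates

Given nonnegative rates $\lambda=(\lambda_e)_{e\subseteq V}$, take independently a Poisson$(\lambda_e)$ number of copies of each edge $e$. Let $G(\lambda)$ be the expected deficiency. The deficiency is at most the number of edges, so the series defining $G$ can be differentiated termwise. By (1),
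$$\frac{\partial G}{\partial\lambda_e}=\mathbb P(e\subseteq D).\tag2$$

**Lemma 2.** For all $\lambda$ and all $x\in[0,1]$,
$$G(\lambda)\ge\sum_e\lambda_ex^{|e|}-m\psi(x).$$

*Proof.* By continuity we may take $x<1$. Regard $\theta\in[0,\infty)^V$ as rates on the singleton edges. For $\varepsilon>0$ and $t\in[0,1]$, put
$$K(t,\theta)=G(t\lambda+\theta)-x\sum_v\theta_v-t\sum_e\lambda_ex^{|e|}+\varepsilon t.$$
Since $G(t\lambda+\theta)\ge\sum_v\theta_v-m$, the function $K$ attains its minimum.

At a minimizer, $\partial K/\partial\theta_v\ge0$, so $\mathbb P(v\in D)\ge x$ for every $v$ by (2). The events $\{v\in D\}$ are increasing by (1). Harris's inequality therefore gives $\mathbb P(e\subseteq D)\ge x^{|e|}$ for every $e$. Thus $\partial K/\partial t\ge\varepsilon$ at the minimizer, which forces $t=0$.

Now
$$K(0,\theta)=\sum_v\big(\theta_v-1+e^{-\theta_v}-x\theta_v\big).$$
Each summand has minimum $-\psi(x)$, attained at $e^{-\theta_v}=1-x$. Hence $K(1,0)\ge-m\psi(x)$. Let $\varepsilon\to0$. ∎

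Apply Lemma 2 to any placement and a batch of $N\sim\text{Poisson}(m)$ requests. The expected deficiency is at least $mf(p)$. Passing to exactly $m$ requests lowers it by at most $\mathbb E(N-m)_+\le\sqrt m/2$. With Lemma 1(b), this gives
$$\varphi_{\rm on}\ge f(p)-\frac1{2\sqrt m}.\tag3$$

A *uniform $j$-edge* is the set formed by $j$ independent uniform draws from $V$.

**Lemma 3.** Let $m\ge2$. Perform $N$ independent trials. Each produces a uniform $j$-edge with probability $w_j$, for finitely many $j\ge0$, and otherwise produces nothing. The resulting multiset $\mathcal H$ satisfies
$$\mathbb E\operatorname{def}(\mathcal H)\le\max_{0\le x\le1}\Big(N\sum_jw_jx^j-m\psi(x)\Big)+5\sqrt m+\frac{\sqrt N}2.$$

*Proof.* Let $B$ be the displayed maximum. Replace $N$ by a Poisson$(N)$ number of trials, and let $\lambda$ be the resulting rates. This lowers the expected deficiency by at most $\sqrt N/2$. It remains to show that $G(\lambda)\le B+5\sqrt m$.

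*Comparison with the soliton rates.* For $|e|=j\ge2$, set
$$\sigma_e=\frac{m}{j(j-1)\binom mj}=\frac1{(m-1)\binom{m-2}{j-2}},$$
and set $\sigma_e=0$ otherwise. The total rate is $m-1$.

Fix a set $P$ of $t$ caches and two further caches $v,v'$. The edges with $\{v,v'\}\subseteq e\subseteq P\cup\{v,v'\}$ have total rate
$$\frac1{m-1}\sum_{i=0}^t\frac{\binom ti}{\binom{m-2}i}
=\frac1{m-1}\sum_{i=0}^t\frac{\binom{m-2-i}{t-i}}{\binom{m-2}t}
=\frac1{m-1-t}.\tag4$$
Order a set $S$ of $a$ caches and classify the edges inside it by their last two elements. By (4),
$$\sum_{e\subseteq S}\sigma_e=\sum_{j=1}^{a-1}\frac{a-j}{m-j}\ge\int_0^a\frac{a-y}{m-y}\,dy-1=m\psi(a/m)-1.$$
On the other hand,
$$\sum_{e\subseteq S}\lambda_e=N\sum_jw_j(a/m)^j\le m\psi(a/m)+B.$$
By (2), the derivative of $G$ along the segment from $\sigma$ to $\lambda$ is $\mathbb E\sum_{e\subseteq D}(\lambda_e-\sigma_e)\le B+1$. Therefore
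$$G(\lambda)\le G(\sigma)+B+1.\tag5$$

*A large matching for $\sigma$.* We process the caches one at a time and build a matching as we go. At each step, choose an unprocessed cache $v$, taking one that is already matched if possible. Let $U$ be the set of the other unprocessed caches and let $u=|U|$. Let $Q_u$ be the number of matched caches in $U$, so that $Q_{m-1}=0$.

Reveal the edges that contain $v$ and exactly one cache of $U$. Each has two caches that were unprocessed before this step, so none was examined earlier. By (4), the numbers of these edges at the different caches of $U$ are independent Poisson$(1/u)$ variables. Match every unmatched cache of $U$ that receives such an edge.

Given the past, the number $Y$ of new matches has mean
$$(u-Q_u)(1-e^{-1/u})\ge1-\frac{Q_u}u-\frac1{2u}.$$
It is also dominated by a Poisson variable of mean $1-Q_u/u$. Since $Q_{u-1}=(Q_u+Y-1)_+$, for $u\ge2$ we get
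$$\mathbb EQ_{u-1}^2\le(1-1/u)^2\,\mathbb EQ_u^2+1.$$
Downward induction gives $\mathbb EQ_u^2\le2u$. The expected number of edges is $m-1$, so
$$G(\sigma)\le\sum_{u=1}^{m-1}\Big(\sqrt{\frac2u}+\frac1{2u}\Big)\le2\sqrt{2m}+\frac{1+\ln m}2\le5\sqrt m-1.$$
Combine this with (5). ∎

### B. Proof of Theorem 1: Upper Bound

**Lemma 4.** Let $X\ge0$ be a function of $m$ independent variables that changes by at most one when one variable changes. Then
$$\mathbb Ee^{-X}\le\exp\Big(-\frac{\mathbb EX}{4\sqrt m}\Big).$$

*Proof.* Put $Y=X/\sqrt m$ and $y=\mathbb EY$. It suffices to show $\mathbb Ee^{-Y}\le e^{-y/4}$. If $y\ge1/6$, bounded differences give $\mathbb Ee^{-Y}\le e^{-y+1/8}\le e^{-y/4}$.

Otherwise let $Z=(Y-1)_+$ and $\pi=\mathbb P(Z>0)\le1/6$. Each term $(Z-Z^{(j)})_+^2$ is at most $\mathbf 1[Z>0]/m$, so Efron–Stein gives $\operatorname{Var}Z\le\pi$. By Cauchy–Schwarz,
$$(\mathbb EZ)^2\le\pi\,\mathbb EZ^2\le\pi^2+\pi(\mathbb EZ)^2.$$
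Hence $\mathbb EZ\le1.1\pi\le1.1\,\mathbb E\min(Y,1)$, and so $y\le2.1\,\mathbb E\min(Y,1)$. Finally,
$$\mathbb Ee^{-Y}\le1-(1-e^{-1})\,\mathbb E\min(Y,1)\le1-y/4.\qquad∎$$

*Proof of the upper bound.* By Lemma 1(a), some optimal offline policy is lazy. Describe its *move* in a slot by listing, for each fault, the cache, the request and the ejected content, if any.

Fix the current placement $\mathsf C$ and batch $\mathbf r$. There are at most $(m^2k)^j$ moves with $j$ faults, and every feasible move has $j\ge\operatorname{def}(\mathsf C,\mathbf r)$. If the deficiency is zero, the only lazy move is the empty one.

Give a move with $j$ faults the weight $z^j$, where $z=1/(6m^2k)$. The total weight of the feasible lazy moves is at most $e^{-\operatorname{def}(\mathsf C,\mathbf r)}$. This is clear for deficiency zero. For deficiency $\ell\ge1$, it follows from $\sum_{j\ge\ell}6^{-j}\le e^{-\ell}$.

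Let $Z_t$ be the sum of $z^{\#\text{faults}}$ over all sequences of lazy moves that serve the first $t$ batches. Each sequence ends in some placement, and the next batch is independent of the first $t$. Applying Lemma 4 to each of these placements gives
$$\mathbb E[Z_{t+1}\mid\text{first }t\text{ batches}]\le Z_t\,e^{-\Phi/(4\sqrt m)}.$$
Here $Z_0=1$, and the optimal sequence is one of those counted by $Z_T$. By Jensen's inequality,
$$z^{\mathsf F_{\rm off}(T)}\le\mathbb EZ_T\le e^{-T\Phi/(4\sqrt m)}.$$
Thus $m\varphi_{\rm off}\ge\Phi/\big(4\sqrt m\ln(6m^2k)\big)$. Lemma 1(b) gives $m\varphi_{\rm on}\le2\Phi$, which completes the proof. ∎

### C. Proof of Theorem 1: Lower Bound

Since $\rho\ge1$, we may assume that $s$ exceeds any given absolute constant. Let
$$h(x)=\frac{x^3+x^4}2=x^{[3.5]},\qquad\alpha_*=\min_{0<x\le1}\frac{\psi(x)}{h(x)}.$$
Because $\psi(x)\ge x^2/2$, the quotient is at least $1/2$ and tends to infinity as $x\to0$. It equals $1$ at $x=1$ and is below $0.97$ at $x=0.9$. So $\alpha_*\in[1/2,1)$, and the minimum is attained at some $x_*\in(0,1)$. Choose $x_1<1$ such that $\psi/h\ge(1+\alpha_*)/2$ on $[x_1,1]$.

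For a large absolute constant $A$, set
$$\delta=A\sqrt{\frac{\ln s}s},\qquad B=\frac6{h(x_*)},\qquad\alpha=\alpha_*+B\delta,\qquad\gamma=\frac{(1+2B)\delta}{1-x_1}.$$
Let $n_0$ be the largest even integer with $3.5\,n_0\le(1-\delta)M$. The catalog has one *hot* content of popularity $1-\alpha$ and $n_0$ *cold* contents, each of popularity $\alpha/n_0$.

**Lemma 5.** For this distribution, $\varphi_{\rm on}\ge\delta$.

*Proof.* In any allocation, the cold contents have on average at most $M/n_0\le3.5+4\delta$ copies. The function $d\mapsto x_*^{[d]}$ is convex, nonincreasing and 1-Lipschitz. Hence
$$f(p)\ge\alpha\big(h(x_*)-4\delta\big)-\psi(x_*)\ge B\delta\,h(x_*)-4\delta=2\delta.$$
Now apply (3). ∎

The next lemma shows that a bias of $\gamma$ towards four copies removes almost all of the deficiency.

**Lemma 6.** Let $\mathcal H$ come from $m$ trials as in Lemma 3, with $w_3=\alpha(\frac12-\gamma)$, $w_4=\alpha(\frac12+\gamma)$ and all other $w_j$ zero. Then $\mathbb E\operatorname{def}(\mathcal H)=O(m/s)$.

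*Proof.* We first check that on $[0,1]$,
$$(1+\delta)(w_3x^3+w_4x^4)=(1+\delta)\alpha\big(h(x)-\gamma x^3(1-x)\big)\le\psi(x).\tag6$$
On $[x_1,1]$, this holds because $(1+\delta)\alpha\le(1+\alpha_*)/2$. On $[0,x_1]$, we have $x^3(1-x)\ge(1-x_1)h(x)$. Since $\alpha\le(1+2B\delta)\alpha_*$, the left side there is at most
$$(1+\delta)(1+2B\delta)\big(1-(1+2B)\delta\big)\,\alpha_*h(x)\le\alpha_*h(x)\le\psi(x).$$

Obtain $\mathcal H'$ from $\mathcal H$ by making $\lfloor\delta m\rfloor$ further trials. By (6) and Lemma 3, $\mathbb E\operatorname{def}(\mathcal H')\le6\sqrt m$.

Put $\kappa=1/(2e^2)$ and suppose that $|D(\mathcal H)|\ge\kappa m$. Each further trial then produces an edge inside $D(\mathcal H)$ with probability at least $\kappa^4/2$. By (1), each such edge raises the deficiency. So $\operatorname{def}(\mathcal H')\ge\kappa^4\delta m/5$ with conditional probability at least $1/2$. By bounded differences,
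$$\mathbb P\big(|D(\mathcal H)|\ge\kappa m\big)\le2\,\mathbb P\big(\operatorname{def}(\mathcal H')\ge\kappa^4\delta m/5\big)\le2e^{-c\delta^2m}\le\frac2s$$
when $A$ is large enough.

If $\operatorname{def}(\mathcal H)>0$ and $|D(\mathcal H)|<\kappa m$, then some set of $j$ caches, with $1\le j<\kappa m$, contains at least $j+1$ edges. The probability of this is at most
$$\sum_{1\le j<\kappa m}\binom mj\binom m{j+1}\Big(\frac jm\Big)^{3(j+1)}
\le\sum_{1\le j<\kappa m}e\Big(\frac jm\Big)^2\Big(\frac{e^2j}m\Big)^j=O(m^{-2}).$$
Thus $\mathbb P(\operatorname{def}(\mathcal H)>0)=O(1/s)$. The deficiency is always at most $m$. ∎

**Lemma 7.** For the same distribution, $\varphi_{\rm off}=O(\delta^2)$.

*Proof.* Group the cold contents into fixed pairs. Put $L=1/(9\gamma^2)-1$, and divide time into windows of $H=\lfloor Ln_0/(4m)\rfloor$ slots. Before each window, the offline schedule builds a fresh placement as follows.

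1. In each pair, *promote* the content with more requests in the coming window. Break ties by a fair coin.
2. Independently, store each promoted content on a uniform 4-edge and each other cold content on a uniform 3-edge.
3. Remove all cold contents from any cache that was drawn more than $k-2$ times.
4. Store the hot content on every cache.

Loading costs at most $M/(mH)=O(\delta^2)$ per request. Batches are served as in Lemma 1(c). Hot requests can use any cache, so the cost of a slot is the deficiency of its cold requests.

Step 2 makes exactly $3.5\,n_0$ draws. The number landing on a given cache is binomial with mean at most $(1-\delta)k$. By the Chernoff bound, step 3 affects that cache with probability at most $e^{-c\delta^2k}\le1/s$, when $A$ is large enough. Step 3 therefore adds at most $m/s$ to the expected deficiency of a slot. We now analyze the placement of step 2.

Fix a slot. Call a cold request in it *exceptional* if its pair receives another request in this slot, or more than $L$ other requests in the window. The first event has probability at most $2m/n_0=O(1/k)$. The number of other requests in the window is binomial with mean at most $L/2$. By Chebyshev's inequality, the second event has probability at most $2/L$. So the slot has $O(m\delta^2)$ exceptional requests in expectation.

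Condition on which requests of the window are hot, and on the pair to which each cold request belongs. The choices within pairs are then independent fair coins. A request whose pair has $\ell$ other requests in the window is for the promoted member with probability
$$\frac12+\frac12\binom{\ell}{\lfloor\ell/2\rfloor}2^{-\ell}\ \ge\ \frac12+\frac1{3\sqrt{\ell+1}}.$$
For a non-exceptional request, this is at least $\frac12+\gamma$. The non-exceptional requests of the slot belong to different pairs, so their edges are conditionally independent.

For each of these requests, discard the fourth draw with the probability needed to make the chance of a 4-edge exactly $\frac12+\gamma$. This cannot reduce the deficiency. Then replace the edge of each exceptional request by a fresh edge with the same law. The resulting multiset has the distribution in Lemma 6.

The expected cost of the slot is therefore $O(m/s+m\delta^2)=O(m\delta^2)$. ∎

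By Lemma 5 and the inequality proved in Section VI-B, $\varphi_{\rm off}>0$. Lemmas 5 and 7 now give $\rho(m,k)\ge c/\delta$. This completes the proof of Theorem 1. ∎

### D. Proofs of Theorems 2 and 3

The lower bound of Theorem 2 is (3). For the upper bounds, we may assume that $k$ exceeds an absolute constant. In this subsection, $\delta$, $b$ and $a_i$ are as in Figure 1.

**Lemma 8.** The placement built by RR from $q$ has, on an independent batch drawn from $p$, expected deficiency at most
$$m\Big(f(p)+2\sqrt M\,\|p-q\|_2+C\delta\ln^2k\Big)+6\sqrt m+\frac{m^2}2\sum_{i:\,q_i>0}\frac{p_i^2}{a_i}.$$

*Proof.* Since $\sum_i(a_i-1)\le m/\delta$,
$$\sum_ia_i\min(d_i,b)\le M+bm/\delta\le(1+2\delta)M.$$
The number of aliases placed on a given cache is a sum of independent indicators. Its mean is at most $(1-4\delta)(1+2\delta)k\le k-2\delta k$. By Chebyshev's inequality, the cache is emptied with probability at most $1/(4\delta^2k)=\delta/4$. So step 4 adds at most $\delta m/4$ to the expected deficiency.

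Consider the placement before step 4. Send each request to a uniformly random alias of its content, and allow it to use only the caches of that alias. If an alias of a content with $q_i>0$ has already occurred in the batch, replace the request's edge by a fresh independent edge with the same law. The expected number of replacements is at most the last term in the lemma. Contents with $q_i=0$ always have the empty edge and need no replacement.

The edges now come from $m$ independent trials as in Lemma 3. Their generating function satisfies
$$\sum_jw_jx^j\le\min\Big\{1,\ \sum_ip_ix^{[d_i]}+x^b+4\delta\Big\}.$$
If $x\le1-(\ln b)/b$, then $x^b\le1/b$. For larger $x$, we have $1-\psi(x)=O(\ln^2b/b)$. Since $J(p,d)\ge0$, Lemma 3 bounds the expected deficiency of these edges by
$$m\big(J(p,d)+C\delta\ln^2k\big)+6\sqrt m.$$

For any allocation $d'$, we have $0\le1-x^{[d'_i]}\le\min(1,d'_i)$. Cauchy–Schwarz gives
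$$|J(p,d')-J(q,d')|\le\max_x\Big|\sum_i(p_i-q_i)\big(1-x^{[d'_i]}\big)\Big|\le\sqrt M\,\|p-q\|_2.$$
As $d$ is optimal for $q$, it follows that $J(p,d)\le f(p)+2\sqrt M\|p-q\|_2$. ∎

*Proof of Theorem 2.* For $q=p$, the last term of Lemma 8 is at most $\delta m/2$. Apply Lemma 1(c). ∎

*Proof of Theorem 3.* Let $q$ be the empirical distribution after $t$ slots, and let $N_i=mtq_i$. Then $\mathbb E\|p-q\|_2\le(mt)^{-1/2}$. For $p_i>0$, the binomial bound $\mathbb E\frac1{N_i+1}\le\frac1{mtp_i}$ gives
$$\mathbb E\,\frac{\mathbf 1[q_i>0]}{a_i}\le\delta t\;\mathbb E\frac2{N_i+1}\le\frac{2\delta}{mp_i}.$$
So the last term of Lemma 8 has expectation at most $\delta m$. Each of the next $t$ slots therefore has expected cost at most
$$m\big(f(p)+2\sqrt{k/t}+C\delta\ln^2k\big)+6\sqrt m.$$
Summed over the restart times $t=2^jk<T$, the terms in $\sqrt{k/t}$ contribute $O(m\sqrt{kT})$. The first $k$ slots and all reloads cost at most $M(2+\log_2(T/k))$, which is also $O(m\sqrt{kT})$. ∎

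### E. Proof of Theorem 4

Only $\tau\ge M$ matters in the definition of $g$. A window of $\lceil\tau/m\rceil$ slots has at most $\tau(1+1/k)$ requests, and it forces at least $W(\tau)-M$ faults in expectation. Hence $\varphi_{\rm off}\ge g(p)-1/k$.

For the upper bound, fix $\varepsilon\le1/20$ with $1/\varepsilon$ an integer. We show that $\varphi_{\rm off}\le g(p)+O(\varepsilon)$ when $m$ and $k$ are large in terms of $\varepsilon$. Consider $T\ge k$ slots. Number the requests consecutively, and extend them to a two-sided i.i.d. sequence.

*Step 1: making all contents rare.* Split content $i$ into $\lceil\varepsilon Mp_i\rceil$ aliases, and send each request to an independent uniform alias of its content. A schedule for the aliases gives a schedule for the contents at no greater cost. Each alias $a$ has probability $p'_a\le1/(\varepsilon M)$. The splitting adds at most $\varepsilon M$ items to the catalog. So the expected number of distinct aliases in $\tau$ requests satisfies
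$$W'(\tau)\le W(\tau)+\varepsilon M\le g(p)\,\tau+(1+\varepsilon)M.\tag7$$

*Step 2: choosing what to keep.* Let $\Gamma$ be the distance from a request to the next request for the same alias. Put $\mu(\tau)=\mathbb E[\Gamma\,\mathbf 1[\Gamma\le\tau]]$. Since $\mathbb P(\Gamma>j)=\sum_ap'_a(1-p'_a)^j$,
$$W'(\tau)=\mathbb E\min(\Gamma,\tau)=\mu(\tau)+\tau\,\mathbb P(\Gamma>\tau).\tag8$$
Also $\mu(\tau+1)-\mu(\tau)=\sum_a(\tau+1)(p'_a)^2(1-p'_a)^\tau\le1$.

Let $\tau$ be the largest integer with $\tau\le M/\varepsilon$ and $\mu(\tau)\le(1-5\varepsilon)M$. Then $\tau\ge M/2$. Moreover, either $\tau=M/\varepsilon$ or $\mu(\tau)>(1-5\varepsilon)M-1$. In both cases (7) and (8) give
$$\mathbb P(\Gamma>\tau)\le g(p)+O(\varepsilon).$$

Within the $T$ slots, link each request to the next request for its alias, provided that this request is at distance at most $\tau$ and lies in a later slot. The links form chains. Cut each chain after every $1/\varepsilon$ requests, and call the pieces *stays*.

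A request shares its alias with another request in its slot with probability at most $1/(\varepsilon k)\le\varepsilon$. Counting chain ends and cuts, the expected number of stays is at most
$$mT\big(g(p)+O(\varepsilon)\big)+\tau.\tag9$$
A stay that is assigned to one cache costs one load. The first and last slots of a stay differ by at most $k/\varepsilon^2$.

*Step 3: encoding the memory constraint.* Divide time into *epochs* of $\lceil\varepsilon k\rceil$ slots. A stay is *active* in each epoch that meets its time span, so it is active in $O_\varepsilon(1)$ epochs.

For a given epoch, let $Y$ count the pairs of consecutive requests for one alias that are at distance at most $\tau$ and straddle the start of the epoch. An active stay either contains such a pair or has a request in the epoch. Thus at most $Y+2\varepsilon M$ stays are active.

We have $\mathbb EY=\mu(\tau)$ and $Y\le\tau$. The variable $Y$ depends on $2\tau$ requests, and changing one of them changes $Y$ by at most two. Efron–Stein gives $\operatorname{Var}Y=O(M/\varepsilon)$. So, except with probability $O_\varepsilon(1/M)$, the epoch has at most $(1-2\varepsilon)M$ active stays. Call such an epoch *normal*. Every epoch has $O_\varepsilon(M)$ active stays.

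For each epoch in which it is active, each stay picks an independent uniform *row* in $\{1,\dots,k-1\}$. Form a hypergraph whose vertices are the slots and the (epoch, row) pairs. Each stay is an edge, consisting of the slots of its requests and the pairs it picked. Edges have size $O_\varepsilon(1)$, and each slot has degree $m$.

Delete every stay that is active in a non-normal epoch, or that picked an (epoch, row) pair of degree above $m$. In a normal epoch, the number of other stays sharing the row of a given stay is binomial with mean at most $(1-\varepsilon)m$. It reaches $m$ with probability at most $1/(\varepsilon^2m)$. So $O_\varepsilon(T)$ stays are deleted in expectation, and all remaining degrees are at most $m$.

*Step 4: pairs of vertices.* Call two stays *entangled* if they share at least two vertices. Before any deletion, the expected number of entangled pairs is $O_\varepsilon(Tm^2/k)$. There are three cases.

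- *Two common slots.* There are $O_\varepsilon(Tk)$ choices of the slots and at most $m^4$ choices of the four requests. The two required alias coincidences together have probability at most $(\varepsilon M)^{-2}$.
- *A common slot and a common row.* At most $Tm^2$ pairs of stays share a slot. Each such pair shares a row with probability $O_\varepsilon(1/k)$.
- *Two common rows.* There are $O_\varepsilon(TM^2/k)$ pairs of stays that are active in a common epoch. Each such pair shares rows in two epochs with probability $O_\varepsilon(1/k^2)$.

Delete every stay that is entangled with more than $m/\sqrt k$ others. This removes $O_\varepsilon(Tm/\sqrt k)$ stays in expectation. Any two vertices now lie together in at most $1+m/\sqrt k$ edges.

*Step 5: assigning stays to caches.* For large $m$ and $k$, Theorem A with $\Delta=m$ colors the remaining stays with at most $(1+\varepsilon)m$ colors. Keep the $m$ color classes containing the most requests, and assign one to each cache. The other classes contain at most $\varepsilon mT$ requests.

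Stays of one color share no slot, so each cache gets at most one request per slot. They share no (epoch, row) pair, so each cache holds at most $k-1$ stays at any time. In each slot, the unassigned requests are exactly as many as the idle caches. Serve them through the spare places, at cost one each.

Every deleted stay has at most $1/\varepsilon$ requests. With (9) and Lemma 1(a), we conclude that
$$\varphi_{\rm off}\le g(p)+O(\varepsilon)+O_\varepsilon\big(m^{-1}+k^{-1/2}\big).$$
None of the constants depends on $p$. Rescaling $\varepsilon$ proves the theorem. ∎

### F. Proof of Corollary 1

Part (i) follows from Theorems 2 and 4.

For (ii), convexity shows that the equal allocation is optimal. Hence
$$f(p)\to\max_x\big(1-\alpha+\alpha x-\psi(x)\big)=e^{-\alpha}.$$
Also, $W(\tau)/n=1-e^{-\tau/n}+o(1)$ uniformly in $\tau$. Since only $\tau\ge M$ matters, this gives the limit of $g(p)$.

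For (iii), we have $W(\tau)\le n=M$, so $g(p)=0$. Apply (3) with caches of size $Ak$, and take $x=1-u$ with $u=e^{-A}$. Since $x^{[d]}\ge1-ud$, the value of $f$ for that cache size is at least $1-Au-\psi(1-u)=e^{-A}$. ∎

## VII. Conclusions

For i.i.d. requests and $k\ge m$, the competitive ratio of MCP is $\sqrt m$ up to logarithmic factors. When $m$ and $k$ are both large, the offline policy avoids almost all collisions between requests. An online policy pays for them at the rate given by $f$, whether or not it knows the popularity distribution.

Several questions remain open. The bounds of Theorem 1 differ by logarithmic factors for $k\ge m$, and by more when $k$ is much smaller than $m$. Theorems 2–4 have additive errors, so they need not determine the order of a fault rate that tends to zero, as happens for Zipf exponents above one. Time-correlated arrivals are not treated here.
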